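\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\short}{\mathrm{sf}}

\title{Top-$K$ Retrieval with Two Tower Models\\ at the Cost of One Tower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two tower recommenders score a user-item pair by the inner product of two learned embeddings. For $\beta$-H\"older towers on covariates of intrinsic dimensions $d_u$ and $d_i$, the mean squared error is governed by $d=\max\{d_u,d_i\}$ and not by $d_u+d_i$. These models are deployed for retrieval, however, and existing retrieval guarantees either grow with the catalog or have a worse exponent. We prove that retrieval obeys the same law as prediction. For every $\beta>0$ and every fixed sequence of $T$ users and candidate sets, a polynomial-time algorithm that observes one rating per request has Top-$K$ regret $T^{(\beta+d)/(2\beta+d)+o(1)}$. The exponent is optimal. The bound needs no margin or coverage condition and does not depend on the catalog size, on $K$, or on the embedding dimension. We also obtain honest confidence bands of nearly optimal average width under every exposure distribution. Both results follow from a general theorem: in any sequence of $N$ vectors with boundedly many nonzero entries, linear prediction from the past can have nearly optimal variance while amplifying misspecification by only $N^{o(1)}$.
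\end{abstract}

\section{Introduction}
Large recommendation platforms must select a few items from a very large catalog for each request. A standard design embeds users and items separately and ranks by the inner product of the embeddings~\cite{covington,yi}. Jaiswal~\cite{source} gives a statistical explanation for its success. Suppose that the true towers are $\beta$-H\"older, and that user and item covariates have Minkowski dimensions $d_u$ and $d_i$. Then regularized least squares on a set $\Omega$ of ratings has squared error of order $|\Omega|^{-2\beta/(2\beta+d)}$, up to logarithms, where $d=\max\{d_u,d_i\}$. In this sense two towers cost no more than the harder one.

That guarantee is an average over the logged pairs. Retrieval depends on the best items for each user, and these may carry almost no weight in the average. The Top-$K$ bound in~\cite[Theorem 4.6]{source} therefore assumes a margin and pays a factor $|\cI|/K$, where $\cI$ is the catalog. This factor is largest in the very regime for which the architecture is used. A recommender also chooses which ratings it sees, and as it improves, its data concentrate on an irregular set of nearly optimal pairs. We ask whether the maximum of the two dimensions still governs learning in this setting, and we show that it does.

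\medskip\noindent\textbf{Contributions:} Put $\rho=\beta/(2\beta+d)$. Our main result, Theorem~\ref{thm:topk}, gives a polynomial-time algorithm with Top-$K$ regret $T^{1-\rho+o(1)}$ on any fixed sequence of requests. Each request may have its own candidate set, of any size. Simultaneously for all $\Delta>0$, the algorithm omits an item that is better by $\Delta$ than a displayed one in at most $\Delta^{-2-d/\beta-o(1)}\operatorname{polylog}T$ rounds. Both exponents are optimal (Theorem~\ref{thm:lower}). For example, with Lipschitz towers and $d_u=d_i=10$, the count is about $\Delta^{-12}$, whereas joint smoothness alone gives $\Delta^{-22}$. The algorithm does not need to know the intrinsic dimensions or the embedding dimension. For passively logged data, Theorem~\ref{thm:band} gives a simultaneous confidence band of average width $|\Omega|^{-\rho+o(1)}$ under any joint law of users and items. The main technical result is Theorem~\ref{thm:sparse}, which concerns arbitrary sequences of sparse vectors.

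\section{Prior Work}
\noindent\textbf{Recommendation Models and Exploration:} For $K=1$ our problem is a contextual bandit. With jointly Lipschitz rewards the optimal regret exponent is $(d_u+d_i+1)/(d_u+d_i+2)$~\cite{lu,slivkins}. The exponent $1-\rho$ is known when only one side is nonparametric, that is, with finitely many items~\cite{rz,hkm} or with a single user~\cite{kleinberg,lws}. Reductions to regression~\cite{fr,sx} can use the prediction rate of the two tower model, but they multiply it by $\sqrt{|\cI|}$. Work on bilinear rewards~\cite{jun,dai} takes the towers to be linear. We know of no earlier catalog-free bound with exponent $1-\rho$ for two unknown nonparametric towers, even for $\beta=1$ and independent users.

\medskip\noindent\textbf{Misspecified Linear Models:} A two tower score can be approximated to accuracy $\epsilon$ with about $m=\epsilon^{-d/\beta}$ fixed features, by the classical hyperbolic cross construction~\cite{dtu}. General methods amplify this error by $\sqrt m$, and for general features such a loss cannot be avoided~\cite{du,lsw}. The resulting regret $\sqrt{mT}+\epsilon\sqrt m\,T$ has exponent $1/2+d/(4\beta)$, which is vacuous for $d\ge2\beta$. The amplification is known to be small when the features are local to the cells of one partition~\cite{maran24}. The hyperbolic cross uses several overlapping partitions. Maran and Szepesv\'ari~\cite{maran26} describe the amplification of least squares by its Lebesgue constant, and show that it can be very unstable under a change of design. Dong and Yang~\cite{dy} study misspecification when the parameter, and not the feature vector, is sparse. For the vectors $e_a-e_b$, short representations in terms of earlier vectors are supplied by greedy graph spanners~\cite{spanner}. Theorem~\ref{thm:sparse} is an analogue for any fixed sparsity and arbitrary real entries.

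\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. The $j$th row of a matrix $P$ is $P_j$, and its spectral norm is $\|P\|$. The diagonal indicator matrix of a set $Y$ is $\one_Y$. Shannon entropy, in nats, is denoted by $H$. The dyadic cubes of level $j$ have side $2^{-j}$ and partition $[0,1]^D$; they are half-open except at the upper boundary. A set of upper Minkowski dimension at most $d$ meets $O(2^{jd'})$ of them, for each $d'>d$.

Let $\beta,M>0$ and $q=\lceil\beta\rceil-1$. A map $f:[0,1]^D\to\R^p$ belongs to $\mathcal H(\beta,M)$ if
\[
\|\partial^\alpha f(x)\|_2\le M\quad(|\alpha|\le q),\qquad
\|\partial^\alpha f(x)-\partial^\alpha f(x')\|_2\le M\|x-x'\|_\infty^{\beta-q}\quad(|\alpha|=q).
\]
The coordinatewise condition of~\cite{source} implies this one with radius $O(\sqrt p\,M)$.

\subsection{Two Tower Recommendation Model}
User covariates $x$ lie in $\cX\subseteq[0,1]^{D_u}$ and item covariates $y$ lie in $\cY\subseteq[0,1]^{D_i}$. These sets have upper Minkowski dimensions at most $d_u$ and $d_i$. The score of a pair $z=(x,y)$ is
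\begin{equation}\label{eq:model}
R^*(z)=\langle f(x),\tilde f(y)\rangle,\qquad f,\tilde f\in\mathcal H(\beta,M),
\end{equation}
with any embedding dimension $p$. Each rating of $z$ is a fresh draw from a law that depends only on $z$, has mean $R^*(z)$, and is $\sigma$-sub-Gaussian about that mean. The learner knows $\beta,M,\sigma,D_u,D_i$, a horizon $T\ge2$, and a failure probability $\delta\in(0,1)$.

In statements about this model, $C$ may depend on $\beta,M,\sigma,D_u,D_i,d$, on the sets $\cX,\cY$, and on an arbitrarily small exponent $\gamma>0$. It never depends on $p$, $K$, $T$, $\delta$, or the requests.

\section{Asymptotic Behaviors}
We first approximate the model with sparse features. We then show that the approximation error is hardly amplified on any design, and apply this to retrieval. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Problem Formulation and Analysis}
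Request $\tau\in[T]$ consists of a user $x_\tau\in\cX$ and a finite set $\cI_\tau\subseteq\cY$ of at least $K$ candidates. The requests are fixed in advance and revealed one at a time. By conditioning, this covers random requests that are independent of the rating noise. The learner displays a set $S_\tau\subseteq\cI_\tau$ of $K$ items and observes the rating of one displayed item of its choice. Its loss is the \emph{shortfall}
\[
\short_\tau=\max\Big\{0,\ \max_{y\in\cI_\tau\setminus S_\tau}R^*(x_\tau,y)-\min_{y\in S_\tau}R^*(x_\tau,y)\Big\},
\]
and its regret is $\sum_\tau\short_\tau$. The shortfall is at least the difference between the average scores of the best $K$ items and of $S_\tau$. For $K=1$ it is the usual bandit regret.

Let $J=\lceil\beta^{-1}\log_2T\rceil$ and $\Theta=\{(h,g)\in\mathbb Z_{\ge1}^2:hg\le J\}$. Round $x$ and $y$ to the lower corners $\bar x,\bar y$ of their cubes of level $\lceil\beta\rceil J$. The pair $\bar z=(\bar x,\bar y)$ takes at most $N_{\rm grid}=2^{\lceil\beta\rceil J(D_u+D_i)}$ values. For $(h,g)\in\Theta$, let $\phi_{h,g}(z)$ be the vector with coordinates
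\[
\one\{x\in I,\ y\in I'\}\,\bar x^\alpha\bar y^{\alpha'} .
\]
There is one coordinate for each choice of integers $k,k'\ge0$ with $k+k'\le h$, cubes $I,I'$ of levels $kg,k'g$, and multi-indices with $|\alpha|,|\alpha'|\le q$. This vector depends only on $\bar z$.

\begin{theorem}\label{thm:approx}
There are explicit constants $b_h\ge1$ and $t_h$, depending only on $h,\beta,M,D_u,D_i$, with the following properties. Each $\phi_{h,g}(z)$ has entries in $[0,1]$, at most $t_h$ of them nonzero. For each $R^*$ of the form~\eqref{eq:model} there is a vector $v$ with $\|v\|_\infty\le b_h$ and
\[
\sup_z|R^*(z)-\langle\phi_{h,g}(z),v\rangle|\le b_h2^{-\beta(h-1)g}.
\]
For each $d'>d$, at most $C_{h,d'}2^{d'hg}$ coordinates are not identically zero on $\cX\times\cY$.
\end{theorem}

This is a standard hyperbolic cross, with its scales spaced so that the sparsity stays bounded as $g$ grows. For a log $\Omega=((z_j,r_j))_{j\le n}$ of pairs and ratings, define the width
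\begin{equation}\label{eq:width}
w_\Omega(z)=\min_{(h,g)\in\Theta,\ c\in\R^n}\Big\{b_h2^{-\beta(h-1)g}(1+\|c\|_1)
+b_h\Big\|\phi_{h,g}(z)-\sum_jc_j\phi_{h,g}(z_j)\Big\|_1+\zeta\|c\|_2\Big\},
\end{equation}
where $\zeta=(1+\sigma)\sqrt{2\log(2N_{\rm grid}T^2/\delta)}$. Thus $1\le\zeta\le C\sqrt{\log(T/\delta)}$. The estimate is $\hat R_\Omega(z)=\sum_jc_jr_j$, for a minimizer chosen by a fixed rule. Neither the width nor the weights use the ratings. Choosing linear weights to balance worst-case bias against noise is Donoho's method~\cite{donoho}. The difficulty is to show that the minimum is small.

\subsection{Robust Convergence}
We need three lemmas about overlapping partitions of $Z=[N]$, where $N\ge2$. Write $\pi(z)$ for the cell of a partition $\pi$ that contains $z$. A \emph{system} is a family of partitions $\pi_A$, indexed by the nonempty sets $A\subseteq[t]$, such that $\pi_A$ refines $\pi_B$ whenever $A\subseteq B$. We abbreviate the index $\{l\}$ to $l$. Let $E_A$ be the matrix that averages over the cells of $\pi_A$. It is symmetric and doubly stochastic, and $E_BE_A=E_B$ for $A\subseteq B$. For a probability vector $\nu$ on $Z$ and $z\sim\nu$, put
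\begin{equation}\label{eq:gamma}
\Gamma_A(\nu)=H(E_A\nu)-H(\nu)=\mathbb E\log|\pi_A(z)|-H(z\mid\pi_A(z)).
\end{equation}
Averaging does not decrease entropy, so $0\le\Gamma_A\le\Gamma_B$ for $A\subseteq B$. Let $\lambda_N=1+\log(1+\log N)$.

\begin{lemma}\label{lem:part}
Let $\pi_1^0,\dots,\pi_t^0$ be partitions of $Z$ with at most $m$ cells each, and let $\theta\in(0,1]$. There is a system in which each $\pi_l$ refines $\pi_l^0$ and
\begin{enumerate}
\item[(a)] $\min_l|\pi_l(z)|\ge N^{1-2^{t+3}\theta}/(8tm)$ for at least $3N/4$ points $z$;
\item[(b)] $\theta\,\Gamma_B(\nu)\le\sum_{l\in B}(\Gamma_l(\nu)+\lambda_N)$ for all nonempty $B$ and all $\nu$.
\end{enumerate}
\end{lemma}

So a mild refinement makes the partitions indexed by $B$ expand jointly inside the cells of $\pi_B$, for all $B$ at once. The next lemma turns this into mixing. A \emph{word} is a product $E_{A_1}\cdots E_{A_n}$, and its \emph{type} is $A_1\cup\dots\cup A_n$. The empty word is the identity.

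\begin{lemma}\label{lem:mix}
Take a system from Lemma~\ref{lem:part}, and let $\kappa=2t(t/\theta)^t$. If $W$ is a product of $s\ge1$ words, each of type $B\ne\emptyset$, then $W\le(e^{\lambda_N}N^{1/s})^\kappa E_B$ entrywise.
\end{lemma}

This bound does not depend on the lengths of the words, which is what permits an induction on $B$. To state the induction, fix $t$ and $\theta$, and consider any sequence of such systems with $N\to\infty$. All objects below vary along this sequence. Every $o(1)$ is uniform over cells, points, and the members of any family under discussion. A matrix is \emph{negligible} if its norm is $O(N^{-a})$ for every fixed $a$, with the same uniformity.
\begin{itemize}
\item A matrix $G$ is \emph{$\Lambda$-dominated} by a set of words if some convex combination $W$ of them satisfies $(GF)^2\le\Lambda\,W(F^2)$ pointwise, for all $F\in\R^Z$. We say \emph{dominated} when $\Lambda\le N^{o(1)}$. The class $\mathcal D_B$ consists of the matrices dominated by words whose types are contained in $B$.
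\item An \emph{atom of type $A\ne\emptyset$} is a matrix dominated by the single word $E_A$, and hence block diagonal for $\pi_A$, whose blocks have rank at most $N^{o(1)}$.
\item An \emph{eraser of type $B$} is a lower triangular matrix $Q=\one_Y-\sum_jV_jG_j$ with at most $N^{o(1)}$ summands. Here $|Y|=(1-o(1))N$, each $V_j$ is an atom whose type is contained in $B$, and $G_j\in\mathcal D_B$.
\end{itemize}

\begin{lemma}\label{lem:erase}
Let $B\subseteq[t]$, and let $\mathcal V$ be a family of at most $N^{o(1)}$ atoms whose types are contained in $B$. There is an eraser $Q$ of type $B$ such that $QV$ is negligible for all $V\in\mathcal V$.
\end{lemma}

The range of a matrix with $t$-sparse rows lies in the sum of the ranges of $t$ atoms. Erasing these atoms gives the following theorem.

\begin{theorem}\label{thm:sparse}
For every $t\ge1$ and $\gamma\in(0,1)$ there is $C=C(t,\gamma)$ such that the following holds. Let $\phi_1,\dots,\phi_N\in[-1,1]^m$ each have at most $t$ nonzero entries. Then there is a lower triangular $N\times N$ matrix $P$ with
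\[
\max_j\Big\|\phi_j-\sum_{i\le j}P_{ji}\phi_i\Big\|_1\le N^{-1/\gamma},\qquad
\max_j\|P_j\|_1\le CN^\gamma,\qquad
\sum_j\|P_j\|_2^2\le CN^\gamma m .
\]
\end{theorem}

The second bound controls the amplification of misspecification, and the third controls the variance. Either is easy to achieve without the other, by the identity matrix and by online ridge regression respectively. The theorem achieves both, with no assumption on the order or the conditioning of the vectors. It yields the following guarantee for~\eqref{eq:width}.

\begin{theorem}\label{thm:band}
Let $\gamma>0$ and $1\le N\le T$, and let $\Omega$ be a log with pairs $z_1,\dots,z_N\in\cX\times\cY$.
\begin{enumerate}
\item[(a)] If the pairs are fixed, then with probability at least $1-\delta/T^2$ we have $|\hat R_\Omega(z)-R^*(z)|\le w_\Omega(z)$ for all $z$.
\item[(b)] Let $\Omega_{<j}$ consist of the first $j-1$ entries. For every sequence of pairs,
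\[
\sum_{j=1}^Nw_{\Omega_{<j}}(z_j)\le C\zeta N^{1-\rho+\gamma}.
\]
\item[(c)] If $z,z_1,\dots,z_N$ are independent with any common law on $\cX\times\cY$, then $\mathbb E\,w_\Omega(z)\le C\zeta N^{-\rho+\gamma}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) give a computable error bar for every pair, under any exposure distribution. Up to $N^{o(1)}$ and logarithmic factors, its average width is the minimax error for estimating a single tower~\cite{stone}. Part (b) is the form needed when the recommender generates its own data.

\subsubsection{Guarantees for Top-$K$ Retrieval}
We insert these intervals into the layered elimination scheme of Auer~\cite{auer}; see also~\cite{chu}. Let $L=\lceil\log_2T\rceil$, and keep logs $\Omega_1,\dots,\Omega_L$, initially empty. On request $\tau$, start with an accepted set $\mathcal A=\emptyset$ and an undecided set $\mathcal U=\cI_\tau$. For $\ell=1,\dots,L$ do the following, making all free choices by a fixed rule.
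\begin{enumerate}
\item If some $y\in\mathcal U$ has $w_{\Omega_\ell}(x_\tau,y)>2^{-\ell}$, display $\mathcal A$ together with $K-|\mathcal A|$ items of $\mathcal U$ that include $y$. Append $(x_\tau,y)$ and its rating to $\Omega_\ell$, and end the round.
\item Otherwise, let $\hat v$ be the $(K-|\mathcal A|)$th largest value of $\hat R_{\Omega_\ell}(x_\tau,\cdot)$ on $\mathcal U$. Move the items of $\mathcal U$ with estimate above $\hat v+2^{1-\ell}$ to $\mathcal A$. Discard those with estimate below $\hat v-2^{1-\ell}$.
\end{enumerate}
If all layers are passed, display $\mathcal A$ and any $K-|\mathcal A|$ items of $\mathcal U$, and ignore the rating. Step 2 preserves $|\mathcal A|<K\le|\mathcal A|+|\mathcal U|$, so the procedure is well defined. Each width requires $O(\log^2T)$ second-order cone programs of size polynomial in $T$. Solving them within a factor of two changes only the constants below. The running time is therefore polynomial in $T$ and $\max_\tau|\cI_\tau|$.

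\begin{theorem}\label{thm:topk}
Let $\gamma>0$. For every $R^*$ of the form~\eqref{eq:model}, every $K$, and every sequence of requests, with probability at least $1-\delta$,
\[
\sum_{\tau=1}^T\short_\tau\le C\zeta\,T^{\frac{\beta+d}{2\beta+d}+\gamma}
\qquad\text{and}\qquad
\#\{\tau:\short_\tau\ge\Delta\}\le C\Big(\frac\zeta\Delta\Big)^{2+\frac d\beta+\gamma}\ \text{ for all }\Delta>0 .
\]
\end{theorem}

Suppose, as in~\cite{source}, that the relevant item beats every other candidate by a margin $\Delta$. Missing it then causes a shortfall of at least $\Delta$. So for fixed $\Delta$ the fraction of misses is $O(\operatorname{polylog}(T/\delta)/T)$, with no factor $|\cI|/K$. This improvement uses the learner's choice of which item is rated, which the passive setting of~\cite{source} does not allow. A standard construction shows that both exponents are optimal.

\begin{theorem}\label{thm:lower}
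Let $\cX=[0,1]^{d_u}$ and $\cY=[0,1]^{d_i}$ with integers $d_u,d_i\ge1$. Let $K=1$, and let the noise be Gaussian with variance $\sigma^2>0$. There is $c>0$ such that for every $T$ some sequence of requests has the following property. For every algorithm there is a model~\eqref{eq:model} with $p=1$ under which $\mathbb E\,\#\{\tau:\short_\tau\ge cT^{-\rho}\}\ge T/4$.
\end{theorem}

\section{Summary and Outlook}
The minimax regret exponent of Top-$K$ retrieval with H\"older towers is $(\beta+d)/(2\beta+d)$, where $d$ is the larger of the two intrinsic dimensions. The statistical advantage of the two tower structure therefore survives large catalogs, changing candidate sets, and self-generated data. It remains open whether the factor $T^{o(1)}$ can be made polylogarithmic, and whether the same exponent holds when requests react to past ratings.

\section*{Impact Statement}
This work is theoretical and reports no experiments. Its guarantees concern expected ratings, which need not reflect the interests of users or item providers.

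\appendix
\section{Findings}
\begin{itemize}
\item The new results are Theorems~\ref{thm:sparse}, \ref{thm:band}(b,c) and~\ref{thm:topk}, together with the lemmas behind them. The approximation scheme, the form of the estimator, the layering, and the lower bound use established methods.
\item Lemma~\ref{lem:part} is an extremal entropy argument in the spirit of~\cite{tao}. The passage from mixing to few large singular values follows an idea of~\cite{abs}.
\item Lemma~\ref{lem:erase} solves all proper subsystems first, so that the remainder is nearly of low rank. This is modeled on the Weinberg--van Winter method for many-body operators~\cite{rs}. Its last step uses the determinant-doubling device of~\cite{aps}.
\end{itemize}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}
On each cube of level $kg$, let $f_k$ be the Taylor polynomial of $f$ of degree $q$ at the lower corner. Taylor's theorem, applied to $\langle f,e\rangle$ for unit vectors $e$, gives $\|f(x)-f_k(x)\|_2\le C2^{-\beta kg}$. The coefficients of $f_k$ in the monomials $x^\alpha$ have norm at most $C$. These constants are explicit and depend only on $\beta$, $M$ and the ambient dimension.

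Put $u_k=f_k-f_{k-1}$, with $f_{-1}=0$. Then $u_k$ is a polynomial with bounded coefficients on each cube of level $kg$, and $\|u_k(x)\|_2\le C2^{-\beta(k-1)g}$. Define $\tilde u_k$ from $\tilde f$ in the same way. We have $R^*=\sum_{k,k'\ge0}\langle u_k,\tilde u_{k'}\rangle$. The terms with $k+k'>h$ contribute at most
\[
C\sum_{n>h}(n+1)2^{-\beta(n-2)g}\le C_h2^{-\beta(h-1)g}.
\]
The sum of the other terms, evaluated at $\bar z$, equals $\langle\phi_{h,g}(z),v\rangle$. Here each entry of $v$ is the inner product of two bounded coefficient vectors. Rounding costs
$|R^*(z)-R^*(\bar z)|\le C2^{-\min\{\beta,1\}\lceil\beta\rceil J}\le C2^{-\beta hg}$.

For each $(k,k')$, a pair $z$ lies in exactly one product of cubes, which bounds the sparsity. At most $C_{d'}2^{d'(k+k')g}$ such products meet $\cX\times\cY$, which bounds the number of coordinates. \qed

\subsection{Proof of Lemma~\ref{lem:part}}
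Regard partitions and subsets of $Z$ as random variables under the uniform law. Among all systems in which each $\pi_l$ refines $\pi_l^0$, choose one that minimizes
\[
\Psi=\sum_lH(\pi_l)-\theta\sum_{|A|\ge2}H(\pi_A).
\]

(a) Compare with the system in which $\pi_l=\pi_l^0$ and all other partitions are trivial. This gives $\sum_l(H(\pi_l)-H(\pi_l^0))\le2^t\theta\log N$. The left side is the mean of the nonnegative function $\sum_l\log(|\pi_l^0(z)|/|\pi_l(z)|)$. By Markov's inequality, this function exceeds $2^{t+3}\theta\log N$ on at most $N/8$ points. Also, at most $N/8$ points have $|\pi_l^0(z)|<N/(8tm)$ for some $l$. All other points satisfy (a).

(b) The case $|B|=1$ is trivial, so let $|B|\ge2$. Given a nonempty $U\subseteq Z$, split every cell of every $\pi_A$ with $A\subseteq B$ into its parts inside and outside $U$. The result is again an admissible system. Minimality of $\Psi$ gives
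\begin{equation}\label{eq:split}
\theta H(U\mid\pi_B)\le\sum_{l\in B}H(U\mid\pi_l).
\end{equation}
Let $\nu_U$ be uniform on $U$. The binary entropy of $a$ lies between $a\log(1/a)$ and $a\log(1/a)+a$. Applying this to the density of $U$ in each cell gives
\[
\Gamma_A(\nu_U)\le\frac N{|U|}H(U\mid\pi_A)\le\Gamma_A(\nu_U)+1 .
\]
Thus~\eqref{eq:split} implies
\begin{equation}\label{eq:sets}
\theta\Gamma_B(\nu_U)\le\sum_{l\in B}(\Gamma_l(\nu_U)+1).
\end{equation}

For general $\nu$, let $U_j$ consist of the $j$ heaviest points, with ties broken in a fixed order. Then $\nu=\sum_jp_j\nu_{U_j}$ for some probability vector $(p_j)$. Draw $j$ from $(p_j)$ and then $z$ from $\nu_{U_j}$. By~\eqref{eq:gamma},
\[
\sum_jp_j\Gamma_A(\nu_{U_j})-\Gamma_A(\nu)=I(j;z\mid\pi_A(z))\in[0,I(j;z)],
\]
where $I$ is mutual information. Let $\nu^\circ$ give the $i$th heaviest point mass proportional to $1/i$. Then $\nu_{U_j}\le(1+\log N)\nu^\circ$ for every $j$. Hence $I(j;z)\le\max_j\mathrm{KL}(\nu_{U_j}\|\nu^\circ)\le\log(1+\log N)$. Averaging~\eqref{eq:sets} over $j$ proves (b). \qed

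\subsection{Proof of Lemma~\ref{lem:mix}}
Write $W=E_{A_1}\cdots E_{A_n}$, and fix $z,z'$ with $W(z,z')=e^{-\Xi}>0$. Both points lie in one cell $S$ of $\pi_B$. We may assume $\Xi\le\log|S|$, since otherwise the bound is immediate.

Start at $z_0=z$, and draw $z_i$ uniformly from $\pi_{A_i}(z_{i-1})$. Condition this chain on $z_n=z'$, and let $\nu_i$ be the conditional law of $z_i$. Put $a_i=\Gamma_{A_i}(\nu_{i-1})$ and $a_i'=\Gamma_{A_i}(\nu_i)$. The divergence of the conditioned path law from the original one is $\Xi$. Since $z_{i-1}$ determines $\pi_{A_i}(z_i)$, the chain rule gives
\[
\Xi=\sum_i\big(\mathbb E\log|\pi_{A_i}(z_i)|-H(z_i\mid z_0,\dots,z_{i-1})\big)\ge\sum_ia_i' .
\]
We have $E_{A_i}\nu_{i-1}=E_{A_i}\nu_i$, so $H(\nu_i)-H(\nu_{i-1})=a_i-a_i'$. Both endpoints have zero entropy. Therefore $\sum_ia_i=\sum_ia_i'\le\Xi$, and $H(\nu_i)\le\Xi$ for all $i$.

One of the $s$ words, say the one in positions $i_0,\dots,i_1$, satisfies $\sum_{i=i_0}^{i_1}(a_i+a_i')\le2\log N/s$. In this range put $B_i=A_{i_0}\cup\dots\cup A_i$ and $\chi_i=\Gamma_{B_i}(\nu_i)$. Then $\chi_{i_0}=a_{i_0}'$. For $i>i_0$, the identity $E_{B_i}\nu_i=E_{B_i}\nu_{i-1}$ gives
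\[
\chi_i=\Gamma_{B_i}(\nu_{i-1})-a_i+a_i' .
\]
If $B_i=B_{i-1}$, it follows that $\chi_i\le\chi_{i-1}+a_i'$. Otherwise, each $l\in B_i$ lies in $B_{i-1}$ or in $A_i$, so $\Gamma_l(\nu_{i-1})\le\chi_{i-1}+a_i$. Lemma~\ref{lem:part}(b) then gives
\[
\chi_i\le(t/\theta)(\chi_{i-1}+a_i+\lambda_N)+a_i' .
\]
The second case occurs fewer than $t$ times. Hence
\[
\chi_{i_1}\le(t/\theta)^t(2\log N/s+t\lambda_N)\le\kappa(\log N/s+\lambda_N).
\]
Finally $B_{i_1}=B$, so $\chi_{i_1}=\log|S|-H(\nu_{i_1})\ge\log|S|-\Xi$. Thus $W(z,z')\le e^{\chi_{i_1}}/|S|$, as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:erase}}
\textbf{Elementary facts.} Under products, domination constants multiply and the dominating words concatenate. By Cauchy--Schwarz, a sum of $n$ matrices that are $\Lambda$-dominated is $n^2\Lambda$-dominated. If $(GF)^2\le\Lambda W(F^2)$ for all $F$, then
\begin{equation}\label{eq:dom}
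\|G\|^2\le\Lambda,\qquad\|G_z\|_1^2\le\Lambda,\qquad\|G_z\|_2^2\le\Lambda\max_{z'}W(z,z').
\end{equation}
The first bound follows by summing over $z$. The others follow by taking $F=\operatorname{sign}G_z$ and $F=G_z$. Taking $F$ to be a coordinate vector shows that every matrix in $\mathcal D_B$ is block diagonal for $\pi_B$.

If $V$ is an atom, then $\one_YV$ is an atom of the same type. An eraser of type $B$ belongs to $\mathcal D_B$, and it is also an eraser of every larger type. A product of two erasers of type $B$ is again one, because
\begin{equation}\label{eq:prod}
\Big(\one_{Y'}-\sum_jV_j'G_j'\Big)Q=\one_{Y\cap Y'}-\sum_j(\one_{Y'}V_j)G_j-\sum_jV_j'(G_j'Q)
\end{equation}
when $Q=\one_Y-\sum_jV_jG_j$.

We argue by induction on $|B|$. If $B$ is empty, there are no atoms, and we take the identity. Now let $B\ne\emptyset$. Fix $\eta\in(0,1)$, which stays constant until Step 4. Put $s=\lceil3\kappa/\eta\rceil$ and $s'=\lceil\eta^{-2}\rceil$. Form a sequence $l_1,\dots,l_n$ by listing the elements of $B$ a total of $2ss'$ times. Call each listing a \emph{sweep}. The length $n$ is a constant.

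\medskip\noindent\textbf{Step 1: erase the proper subsystems in turn.} We construct erasers $Q_i$ of type $B\setminus\{l_i\}$ and families $\mathcal L_i$ of at most $N^{o(1)}$ formal products. Let $\mathcal L_0$ consist of the atoms in $\mathcal V$ whose type is not $B$. Each member of $\mathcal L_i$ will have the form $X_i\cdots X_1V$. Here $V\in\mathcal L_0$, and each $X_j$ is a summand of $Q_j$, that is, an indicator matrix or a term $-V'G'$.

The \emph{head} of such a product is its leftmost displayed atom, multiplied by the indicator matrices to its left. The head is an atom whose type is a proper subset of $B$. The product equals its head times a matrix in $\mathcal D_B$.

Given $\mathcal L_{i-1}$, use the induction hypothesis to choose $Q_i$ that erases all heads whose type does not contain $l_i$. For each member $X\in\mathcal L_{i-1}$ with such a head, $Q_iX$ is negligible. Let $\mathcal L_i$ consist of the products $X_iX$, where $X$ is one of the remaining members and $X_i$ is a summand of $Q_i$.

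Put $Q'=Q_n\cdots Q_1$, which is an eraser of type $B$. For each $V\in\mathcal L_0$, the matrix $Q'V$ is a sum of members of $\mathcal L_n$ and a negligible matrix.

\medskip\noindent\textbf{Step 2: the remainder is nearly of low rank.} Fix $X_n\cdots X_1V\in\mathcal L_n$. By construction, the head just before step $i$ has a type that contains $l_i$. Consider two consecutive sweeps. The factors of the first sweep cannot all be indicators, because the type of the head would then stay unchanged and contain all of $B$. So every head met during the second sweep comes from a factor within these two sweeps. The types of these heads cover $B$. Hence the product of the factors in the two sweeps is dominated by words of type exactly $B$.

The product over $2s$ consecutive sweeps is therefore dominated by products of $s$ words of type $B$. By Lemma~\ref{lem:mix}, each of these is entrywise at most $N^{\eta/3+o(1)}E_B$. By~\eqref{eq:dom}, the block of our product on any cell of $\pi_B$ has squared Frobenius norm at most $N^{\eta/2}$, for large $N$. So at most $N^\eta$ of its singular values exceed $N^{-\eta/4}$. The block is thus a matrix of rank at most $N^\eta$ plus a matrix of norm at most $N^{-\eta/4}$.

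Now multiply $s'$ such blocks. The product of their small parts has norm at most $N^{-s'\eta/4}\le N^{-1/(4\eta)}$. By telescoping, it differs from the full product by a matrix of rank at most $s'N^\eta$.

If $V\in\mathcal V$ has type $B$, then the blocks of $Q'V$ already have rank at most $N^{o(1)}$. Collect the column spaces from all these atoms and from the low-rank parts of all members of $\mathcal L_n$. For each cell $S$ of $\pi_B$ we obtain a subspace $U_S\subseteq\R^S$ of dimension at most $N^{\eta+o(1)}$, such that for every $V\in\mathcal V$,
\begin{equation}\label{eq:low}
Q'V=V^\flat+V^\sharp,\qquad
\operatorname{range}V^\flat\subseteq\bigoplus_SU_S,\qquad
\|V^\sharp\|\le N^{-1/(4\eta)+o(1)}.
\end{equation}
In particular, $\|V^\flat\|\le N^{o(1)}$.

\medskip\noindent\textbf{Step 3: remove the remainder using only earlier indices.} Fix a cell $S$, and let $k=\dim U_S$. Let $u_z\in\R^k$, for $z\in S$, be the rows of a matrix whose columns are an orthonormal basis of $U_S$. With $\varepsilon=N^{-1/\eta}$, put
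\[
\Sigma_z=\varepsilon^2I+\sum_{z'\in S,\ z'\le z}u_{z'}u_{z'}^\top,\qquad a_z=u_z^\top\Sigma_z^{-1}u_z\le1 .
\]
Since $1-a_z=\det(\Sigma_z-u_zu_z^\top)/\det\Sigma_z$, we have $\sum_{z\in S}a_z\le k\log(1+\varepsilon^{-2})\le N^{\eta+o(1)}$.

Let $\hat z\le z$ be the first point of $S$ with $\lfloor\log_2\det\Sigma_{\hat z}\rfloor=\lfloor\log_2\det\Sigma_z\rfloor$. Then $\Sigma_{\hat z}\preceq\Sigma_z$, and the ratio of their determinants is less than two, so $\Sigma_z\preceq2\Sigma_{\hat z}$. Define a lower triangular matrix $\Pi$, block diagonal for $\pi_B$, by
\[
\Pi(z,z')=u_z^\top\Sigma_{\hat z}^{-1}u_{z'}\,\one\{z'\le\hat z\}\qquad(z,z'\in S).
\]
If $k=0$, the block and the numbers $a_z$ are zero. The matrix $\Pi$ has three properties.
\begin{itemize}
\item The point $\hat z$ takes at most $2+k\log_2(1+\varepsilon^{-2})$ values in $S$. Rows with the same $\hat z$ span a space of dimension at most $k$. So each block has rank at most $N^{2\eta+o(1)}$.
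\item We have $\|\Pi_z\|_2^2\le u_z^\top\Sigma_{\hat z}^{-1}u_z\le2a_z$. Let $Y=\{z:2a_z\le N^{2\eta}/|\pi_B(z)|\}$. By Markov's inequality, $|Z\setminus Y|\le N^{1-\eta+o(1)}$. By Cauchy--Schwarz, $\one_Y\Pi$ is $N^{2\eta}$-dominated by $E_B$.
\item If $F(z)=u_z^\top v$ on $S$, then $|F(z)-(\Pi F)(z)|=\varepsilon^2|u_z^\top\Sigma_{\hat z}^{-1}v|\le\sqrt2\,\varepsilon\|v\|_2$. So $\|(I-\Pi)F\|_2\le\sqrt{2N}\,\varepsilon\|F\|_2$ for all $F\in\bigoplus_SU_S$.
\end{itemize}

\noindent\textbf{Step 4: conclusion.} Let $Q=(\one_Y-\one_Y\Pi)Q'$. It is lower triangular. By~\eqref{eq:low} and Step 3, for all $V\in\mathcal V$ and large $N$,
\[
\|QV\|\le\sqrt{2N}\,\varepsilon\|V^\flat\|+(1+N^\eta)\|V^\sharp\|\le N^{2-1/(4\eta)}.
\]
By~\eqref{eq:prod}, $Q$ has the form required of an eraser of type $B$, with $\one_Y\Pi$ in the role of a new atom. For large $N$, the number of summands, the block ranks of the atoms, and the domination constants are all at most $N^{3\eta}$. The indicator omits at most $\eta N$ points.

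For each $\eta=1/2,1/3,\dots$, these explicit bounds hold from some term of the sequence onward. Letting $\eta$ tend to zero sufficiently slowly along the sequence gives an eraser for which every $QV$ is negligible. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}
We first claim that, for $N\ge N_0(t,\gamma)$, at least half of the indices $j$ admit a row $P_j$ supported on $[j]$ with
\begin{equation}\label{eq:half}
\Big\|\phi_j-\sum_iP_{ji}\phi_i\Big\|_1\le N^{-1/\gamma^2},\qquad
\|P_j\|_1\le N^\gamma,\qquad\|P_j\|_2^2\le N^{\gamma-1}m .
\end{equation}
Suppose not, and take a sequence of counterexamples with $N\to\infty$. Write $\phi_z=\sum_{l=1}^t\varphi_l(z)e_{\iota_l(z)}$, where $|\varphi_l(z)|\le1$ and $\iota_l(z)\in[m]$. Let $\pi_l^0$ partition $Z$ by the value of $\iota_l$. Apply Lemma~\ref{lem:part} with $\theta=2^{-t-4}\gamma$.

The matrix $V^{(l)}=\operatorname{diag}(\varphi_l)E_l$ is $1$-dominated by $E_l$ and has blocks of rank at most one, so it is an atom. Lemma~\ref{lem:erase} gives an eraser $Q=\one_Y-P$ for $V^{(1)},\dots,V^{(t)}$, where $P=\sum_jV_jG_j$ is lower triangular.

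Let $\|v\|_\infty\le1$ and $F(z)=\langle\phi_z,v\rangle$. The function $F_l(z)=v_{\iota_l(z)}$ is constant on the cells of $\pi_l$, so $F=\sum_lV^{(l)}F_l$. For $z\in Y$,
\[
|F(z)-(PF)(z)|=|(QF)(z)|\le\sqrt N\sum_l\|QV^{(l)}\| .
\]
Taking the supremum over $v$ gives the first bound in~\eqref{eq:half}, for large $N$. The matrix $P$ is dominated by nonempty words, so~\eqref{eq:dom} gives the second bound. Row $z$ of a word that begins with $E_A$ has entries at most $1/|\pi_A(z)|\le1/\min_l|\pi_l(z)|$, because the rest of the word has column sums equal to one. So~\eqref{eq:dom} and Lemma~\ref{lem:part}(a) give $\|P_z\|_2^2\le N^{\gamma/2-1+o(1)}m$ for at least $3N/4$ points. Since $|Y|=(1-o(1))N$, this is a contradiction, and the claim follows.

Apply the claim repeatedly to the subsequence of indices that have not yet received a row. Stop when at most $\max\{N_0,N^\gamma\}$ indices remain, and give these their rows of the identity matrix. An application to $N'\ge N^\gamma$ indices has residual at most $N^{-1/\gamma}$, and adds at most $(N')^\gamma m$ to $\sum_j\|P_j\|_2^2$. The value of $N'$ at least halves each time, so the total is at most $CN^\gamma m$. \qed

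\subsection{Proof of Theorem~\ref{thm:band}}
(a) By Theorem~\ref{thm:approx}, the first two terms in~\eqref{eq:width} bound $|R^*(z)-\sum_jc_jR^*(z_j)|$. The vector $c$ depends only on $\bar z$ and the logged pairs. The noise term $\sum_jc_j(r_j-R^*(z_j))$ exceeds $\zeta\|c\|_2$ in absolute value with probability at most $\delta/(N_{\rm grid}T^2)$. Take a union bound over $\bar z$.

(b) Fix an integer $h\ge2$, a number $d'>d$, and $\gamma_0\in(0,1)$. Let $g=\lfloor\log_2N/((2\beta+d)h)\rfloor$. If $g=0$, then $N$ is bounded, and it suffices to use $(1,1)\in\Theta$ and $c=0$ in~\eqref{eq:width}. Otherwise $(h,g)\in\Theta$. With $m$ the number of coordinates of $\phi_{h,g}$ that are not identically zero on $\cX\times\cY$, we have
\[
\epsilon:=2^{-\beta(h-1)g}\le CN^{-\rho(1-1/h)},\qquad m\le CN^{d'/(2\beta+d)}.
\]
Apply Theorem~\ref{thm:sparse} to the vectors $\phi_{h,g}(z_j)$, with sparsity $t_h$ and exponent $\gamma_0$.

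If $\|P_j\|_2\le1/2$, use the weights $c_i=P_{ji}/(1-P_{jj})$ for $i<j$. This at most doubles the residual and both norms of the row. If $\|P_j\|_2>1/2$, use $c=0$, which gives a width of at most $C\le2C\|P_j\|_2$. In both cases,
\[
w_{\Omega_{<j}}(z_j)\le C\big(N^{\gamma_0}\epsilon+N^{-1}+\zeta\|P_j\|_2\big).
\]
By Cauchy--Schwarz, the sum over $j$ is at most $C(N^{1+\gamma_0}\epsilon+1+\zeta\sqrt{N^{1+\gamma_0}m})$. Since $\frac12\big(1+\frac d{2\beta+d}\big)=1-\rho$, the claim follows by choosing $h$ large and $d'-d$ and $\gamma_0$ small, in terms of $\gamma$.

(c) Enlarging a log cannot increase a width. So $\mathbb E\,w_\Omega(z)\le\mathbb E\,w_{\Omega_{<j}}(z)=\mathbb E\,w_{\Omega_{<j}}(z_j)$ for every $j$. Average over $j$ and apply (b). \qed

\subsection{Proof of Theorem~\ref{thm:topk}}
\textbf{Validity of the intervals.} Give each layer its own sequence of independent uniform seeds. Generate the $j$th rating in $\Omega_\ell$ from its pair and the $j$th seed of that layer. This does not change the law of the process.

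The layers before $\ell$ evolve without reference to the other layers. They determine which rounds reach layer $\ell$, and the sets $\mathcal A,\mathcal U$ on arrival. The pair appended to $\Omega_\ell$ depends in addition only on widths, which do not use ratings. So the whole sequence of pairs in $\Omega_\ell$ is a function of the seeds of earlier layers. Condition on those seeds, and apply Theorem~\ref{thm:band}(a) to each nonempty prefix of $\Omega_\ell$. Intervals from an empty log are always valid. Since $L\le T$, all intervals in all layers are valid with probability at least $1-\delta$. Assume this event.

\medskip\noindent\textbf{One round.} Let $v^*$ be the $K$th largest true score in $\cI_\tau$. We claim that accepted items score above $v^*$ and discarded items score below $v^*$. Suppose that this holds on arrival at layer $\ell$. Then $v^*$ is the $(K-|\mathcal A|)$th largest true score in $\mathcal U$. If the layer is passed, every estimate on $\mathcal U$ has error at most $2^{-\ell}$, so $|\hat v-v^*|\le2^{-\ell}$. Step 2 therefore preserves the claim.

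After that step, all true scores in $\mathcal U$ are within $3\cdot2^{-\ell}$ of $\hat v$, and $v^*$ is among them. Hence every $K$-set between $\mathcal A$ and $\mathcal A\cup\mathcal U$ has shortfall at most $6\cdot2^{-\ell}$. Also $|R^*|\le M^2$. So a round that ends at layer $\ell$ has shortfall at most $c_02^{-\ell}$, where $c_0=\max\{12,4M^2\}$. A round that passes all layers has shortfall at most $6/T$.

\medskip\noindent\textbf{Counting rounds.} Let $N_\ell$ be the final size of $\Omega_\ell$. Each entry had width greater than $2^{-\ell}$ relative to its predecessors. For any $\gamma_0\in(0,\rho)$, Theorem~\ref{thm:band}(b) gives
\[
2^{-\ell}N_\ell\le C\zeta N_\ell^{1-\rho+\gamma_0}.
\]
The regret is therefore at most $6+CL\zeta T^{1-\rho+\gamma_0}$, which proves the first bound.

The same inequality gives $N_\ell\le(C\zeta2^\ell)^{1/(\rho-\gamma_0)}$, and $1/\rho=2+d/\beta$. If $\Delta>6/T$, sum this bound over the layers with $2^\ell\le c_0/\Delta$, and take $\gamma_0$ small. If $\Delta\le6/T$, the number of rounds is at most $T\le6/\Delta\le18/\Delta^2$, which also suffices since $\Delta\le3$ and $\zeta\ge1$. \qed

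\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n=\lceil T^{1/(2\beta+d)}\rceil$, and split $[0,1]^d$ into $n^d$ equal cubes with centers $a_j$. Fix a smooth function $\psi$ with compact support in $(-1/2,1/2)^d$ and $\psi(0)=1$. For signs $s_j\in\{\pm1\}$, put
\[
F_s(a)=c_1n^{-\beta}\sum_js_j\psi(n(a-a_j)).
\]
For a small enough constant $c_1>0$, every $F_s$ belongs to $\mathcal H(\beta,M)$.

If $d=d_u$, take $f=F_s$ and $\tilde f(y)=My_1$. Let request $j$ have user $a_j$ and candidates $e_1$ and $0$. Otherwise, take $f\equiv M$ and $\tilde f=F_s$. Let request $j$ have any user and candidates $a_j$ and $0$. In both cases the two scores are $s_j\Delta$ and $0$, where $\Delta=c_1Mn^{-\beta}\ge cT^{-\rho}$.

Cycle through these requests. Each occurs at most $\lceil T/n^d\rceil\le2n^{2\beta}$ times. Flipping $s_j$ changes the law of the whole interaction by a Kullback--Leibler divergence of at most $2n^{2\beta}(2\Delta)^2/(2\sigma^2)=4c_1^2M^2/\sigma^2$. This is at most $1/2$ for small $c_1$. By Pinsker's inequality, in each round with request $j$, the probabilities of choosing the worse item under the two signs sum to at least $1/2$. With uniformly random signs, the expected number of rounds with shortfall $\Delta$ is thus at least $T/4$. Some choice of signs attains at least this average. \qed

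\section{Limitations}
The bounds determine the exponents but not the factor $T^{o(1)}$, and the proof gives no useful estimate of $C$ as $\gamma\to0$. The algorithm needs $\beta$, $M$ and $\sigma$. It solves convex programs for each candidate, so it is not a low-latency serving method, and the results say nothing about towers trained by gradient descent. The requests are arbitrary but may not react to past ratings. For general linear features, such adaptivity is known to increase the minimax regret~\cite{jin}.

\end{document}
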